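\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{sectsty}
\usepackage{enumitem}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\sectionfont{\centering}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Slow Paths to Stability in Random Matching Markets\\ with Correlated Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
When $n$ men and $n$ women have independent Mallows preferences with fixed coefficients in $(0,1)$, all stable matchings are known to be assortative with high probability. We determine how long such a market takes to become stable when people meet uniformly at random and blocking pairs marry. With high probability over the preferences, the expected time is at most $n^{O(\log\log n)}$ from every initial matching. This is tight: if someone in the upper half of the market initially belongs to a blocking pair, the time is at least $n^{\Omega(\log\log n)}$ with high probability, however small the two coefficients are. From any such start, after a polylogarithmic delay and for $n^{\Omega(\log\log n)}$ time, a constant fraction of the agents are single at every moment, and a constant fraction are married to someone whose rank differs from their own by order $n$.
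\end{abstract}

\section{Introduction and Literature}

Stability in the sense of \citet{gs} is used as a prediction for many markets that have no clearinghouse. The usual justification is dynamic. If two people prefer each other to their partners, they will sooner or later meet and act on it. Although this process can cycle \citep{knuth}, \citet{rvv} proved that it reaches a stable matching with probability one when blocking pairs are selected at random. How much this justifies depends on how long the process takes, and on what the market looks like in the meantime.

\medskip
These questions are most pressing where stability makes a sharp prediction. \citet{hs} showed that partners in a stable matching have similar ranks if the rankings on each side are uniformly close. \citet{gmm} obtained related bounds for random preferences. \citet{wang} considered preferences drawn from the distribution of \citet{mallows}, whose coefficient $\phi$ runs from unanimity at $\phi=0$ to uniform randomness at $\phi=1$. He proved that for every fixed $\phi<1$ all stable matchings are assortative with high probability, and proposed this as a foundation for assortative matching without transfers. We ask whether a decentralized market with these preferences actually sorts itself.

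\medskip
Earlier work suggests that it should do so quickly. \citet{agmrv} constructed markets in which random blocking takes exponential time, but proved polynomial convergence when both members of each pair receive the same payoff, which covers unanimous rankings. \citet{hmp} gave further structural conditions for polynomial convergence. \citet{rudov} exhibited a class of markets with a unique stable matching in which small perturbations cause exponentially long periods of mismatch. These lower bounds concern specially structured preferences. Evidence on random correlated preferences has come from simulation \citep{boudreau}, and we know of no earlier bound for the Mallows model.

\medskip
Our main result concerns a balanced market with complete lists and fixed coefficients $\phi_m,\phi_w\in(0,1)$, in which all pairs meet at the same rate. It shows that the time to stability is $n^{\Theta(\log\log n)}$ with high probability. The upper bound holds from every initial matching. The lower bound holds whenever someone in the upper half of the market initially belongs to a blocking pair, so it covers both the empty matching and a stable matching after a single divorce in the upper half. Since convergence is polynomial when either coefficient is zero, any fixed amount of disagreement on both sides changes the nature of the process. Our second result shows that the delay is not confined to a few agents. From the same initial matchings, after a short delay and for $n^{\Omega(\log\log n)}$ time, a constant fraction of the market is single and a constant fraction is badly mismatched. These fractions do not depend on the coefficients. Both results are asymptotic, and we do not optimize constants.

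\medskip
Two mechanisms are responsible. The first is a cascade. An abandoned agent remarries far below his rank and then trades up, breaking a marriage at each step, so that a persistent disturbance anywhere grows until it involves a constant fraction of everyone below it. The second is a trap. A woman overrates a man ranked $\rho$ places below her, and he underrates her by about as much. We show that the $\rho$ couples between them can then take $\rho^{\Omega(\rho)}$ time to settle. A trap has probability $e^{-O(\rho)}$, so a large market contains many with $\rho$ of order $\log n$. The principle that rare regions can govern a disordered system goes back to \citet{griffiths}. For the upper bound, we cut the market into blocks of logarithmic size, adapting the cutpoint argument that \citet{hlm} used to count stable matchings in this model.

\section{Setup and Notation}

There are $n$ men $m_1,\ldots,m_n$ and $n$ women $w_1,\ldots,w_n$. The subscript is the agent's \emph{index}, that is, his or her rank in the central order, with $1$ the best. The \emph{top $z$} consists of the men and women of index at most $z$, and all others are \emph{below} $z$. Every agent strictly ranks the whole opposite side and prefers any partner to being single. A matching may leave agents single. A man and a woman \emph{block} it if each prefers the other to his or her current situation, and it is \emph{stable} if no pair blocks it.

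\medskip
An \emph{inversion} in a list is a pair of indices $j<j'$ such that $j'$ is preferred to $j$. Its \emph{gap} is $j'-j$. The $2n$ lists are independent. A man has a given list with probability proportional to $\phi_m^{\mathrm{inv}}$, where $\mathrm{inv}$ is its number of inversions, and likewise for women with $\phi_w$. The coefficients $\phi_m,\phi_w\in(0,1)$ are fixed.

\medskip
Once the lists are drawn, the matching evolves as follows. Every man--woman pair has an independent Poisson clock of rate one, and the two \emph{meet} when it rings. If they block the current matching, they marry and their former partners become single. We call this a \emph{move}. Let $T$ be the first time at which the matching is stable. The sequence of moves is the process of \citet{rvv} with a uniformly random blocking pair at each step. Before $T$, moves occur at a rate between $1$ and $n^2$, so Theorem \ref{thm:time} holds equally for the number of moves.

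\medskip
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\phi_m$ and $\phi_w$, except in Sections \ref{sec:cascade} and \ref{sec:trap}, where they are absolute. We take $n$ large throughout.

\section{Decentralized Matching under Correlated Preferences}

\subsection{Preliminaries}

We will often watch a set of clocks that changes over time but is determined at each moment by the past. Let $Z$ be the number of rings observed, and let the \emph{exposure} $A$ be the time integral of the number of clocks watched. Since $\exp(\theta Z-(e^\theta-1)A)$ is a martingale, for all $\alpha,k>0$ we have
\begin{equation}\label{eq:count}
\P(Z\geq k,\,A\leq \alpha)\leq (e\alpha/k)^k,\qquad
\P(Z\leq \alpha/2,\,A\geq \alpha)\leq e^{-\alpha/8},\qquad
\P(Z=0,\,A\geq \alpha)\leq e^{-\alpha}.
\end{equation}

We next collect the properties of the preferences that will be needed. Put $h(d)=d^{1/100}/40$, so that $h(d)\leq d/40$ for integers $d\geq0$. The \emph{radius} of an agent of index $i$ is the least integer $R\geq0$ such that every inversion $j<j'$ in the agent's list satisfies
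\begin{equation*}
j'-j\leq R+h(|j-i|).
\end{equation*}
The list is \emph{calm} if $R=0$.

\begin{lemma}\label{lem:radius}
Uniformly in $n$ and in the agent, $\P(R\geq r)\leq Ce^{-cr}$ and $\P(R=0)\geq c$.
\end{lemma}

\begin{proof}
A Mallows permutation $\pi$ with coefficient $\phi$ satisfies $\P(|\pi(j)-j|\geq d)\leq2\phi^d$ for all $j$ and all integers $d\geq1$ \citep{bp}. Hence
\begin{equation}\label{eq:inv}
\P(j<j'\text{ is an inversion})\leq4\phi^{(j'-j)/2}.
\end{equation}
Define $R'\geq R$ in the same way as $R$, with $h/4$ in place of $h$. Summing (\ref{eq:inv}) gives $\P(R'>r)\leq C\phi^{r/2}$, which proves the first claim.

Choose constants $r$ and $\ell$ with $\P(R'\leq r)\geq1/2$ and $h(\ell)\geq4r$. Let $J$ be the set of indices within distance $\ell$ of $i$. Given a list with $R'\leq r$, sort the members of $J$ within the positions they occupy. This map is at most $(2\ell+1)!$-to-one. It does not increase the number of inversions, since it can be carried out by swapping inverted pairs. It therefore suffices to show that the new list is calm.

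Let $j<j'$ be an inversion in the new list. At most one of its members is in $J$. If $j\notin J$, then in the old list $j$ was preceded by an index of at least $j'$, so the gap is at most $r+h(|j-i|)/4\leq h(|j-i|)$. If $j\in J$, then in the old list $j'$ preceded a member of $J$ of index at most $j$, so the gap is at most $r+h(\ell)/4\leq h(\ell)/2$. As $j'>i+\ell$, this forces $|j-i|\geq\ell/2$, and $h(\ell/2)\geq h(\ell)/2$.
\end{proof}

Call $z\in\{0,\ldots,n\}$ \emph{closed} if, in every stable matching of the market formed by the top $z$ alone, everyone prefers his or her partner to all agents below $z$. Both $0$ and $n$ are closed. For closed $z$, we say that the top $z$ is \emph{settled} if its members are married among themselves and no two of them block. In that case none of them ever belongs to a blocking pair again. The proof of the next lemma follows \citet{hlm}.

\begin{lemma}\label{lem:closed}
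If every agent of index $i\leq z$ has radius at most $(z-i)/40$, then $z$ is closed.
\end{lemma}

\begin{proof}
Give an agent of index $i\leq z$ the \emph{height} $z+1-i$. In the list of an agent of height $\alpha$, an inversion whose smaller index has height $\beta$ has gap at most $(\alpha+\beta)/20$.

We claim that the heights of partners in a stable matching of the top $z$ are within a factor of $4$. Otherwise, take a couple with heights $\alpha>4\beta$ and $\alpha$ as large as possible, and say that $\alpha$ is the man's height. Since he has height above $\alpha/2$ and his wife does not, some woman of height $\alpha'>\alpha/2$ has a husband of height $\beta'\leq\alpha/2$. Maximality gives $\alpha'\leq2\alpha$. Both $\alpha'-\beta$ and $\alpha-\beta'$ exceed $\alpha/4>(\alpha+\alpha')/20$, so this man and this woman block, a contradiction.

Thus an agent of height $\alpha$ has a partner of height $\beta\geq\alpha/4$. Preferring someone below $z$ would be an inversion with gap at least $\beta>(\alpha+\beta)/20$.
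\end{proof}

Let $\rho$ be a multiple of $100$. We call $z\leq n-\rho$ a \emph{trap} of length $\rho$ if the following hold, where $w^*=w_{z+1}$ and $m^*=m_{z+\rho}$:
\begin{itemize}
\item Every agent of index $i\leq z$ has radius at most $h(z-i)$. In particular, $z$ is closed.
\item All agents with index in $(z,z+\rho]$, other than $w^*$ and $m^*$, have calm lists.
\item The list of $w^*$ arises from a calm list by moving $m^*$ to just ahead of $m_{z+1}$.
\item The list of $m^*$ arises from a calm list by moving $w^*$ to just ahead of $w_{z+\rho}$.
\end{itemize}

\begin{lemma}\label{lem:env}
There are integers $D=\Theta(\log n)$ and $\rho=\Theta(\log n)$ for which the following event $E_n$ satisfies $\P(E_n)\to1$:
\begin{enumerate}[label=(\roman*)]
\item Every inversion in every list has gap less than $D$.
\item Any $D$ consecutive integers in $[0,n]$ include a closed one.
\item Every subinterval of $[0,n]$ of length $n^{0.02}$ contains a trap of length $\rho$.
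\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{eq:inv}) when $D$ is a large multiple of $\log n$.

For (ii), let $R_i$ be the larger of the radii of $m_i$ and $w_i$. These variables are independent. Put $Q_0=0$ and $Q_{z+1}=\max(Q_z-1,40R_{z+1})$. By Lemma \ref{lem:closed}, $z$ is closed if $Q_z=0$. By Lemma \ref{lem:radius}, for a small $\theta>0$ and all $q$ above some constant $q_0$,
\begin{equation*}
\E[e^{\theta Q_{z+1}}\mid Q_z=q]\leq e^{\theta(q-1)}+C\leq e^{-\theta/2}e^{\theta q}.
\end{equation*}
From $q\leq q_0$, the chain reaches zero within $q_0$ steps with probability at least $c$. Hence, started from $q$, it avoids zero for $\ell$ steps with probability at most $Ce^{\theta q-c\ell}$. Since $\max_zQ_z=O(\log n)$ with high probability, (ii) follows after increasing $D$ by a constant factor.

For (iii), note that given (i), the first condition for a trap restricts only agents within distance $(40D)^{100}$ of $z$. By Lemma \ref{lem:radius}, these agents satisfy it with probability at least $c$. Each of the two special lists arises by moving one entry at most $2\rho$ places, which adds at most $2\rho$ inversions and is at most $2\rho$-to-one. The remaining conditions therefore have probability at least $e^{-C\rho}$. Take $\rho$ to be a small enough multiple of $\log n$ that the product of these probabilities is at least $n^{-0.01}$. An interval of length $n^{0.02}$ offers $n^{0.02-o(1)}$ independent attempts, and a union bound completes the proof.
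\end{proof}

From now on the preferences are fixed, and all probabilities refer to the clocks.

\subsection{Reaching Stability}

The upper bound rests on the fact that a block can be settled with a number of moves that is linear in its size.

\begin{lemma}\label{lem:path}
Let $z_0<z$ be closed, and suppose that the top $z_0$ is settled. There is a sequence of at most $3(z-z_0)$ moves, between agents with indices in $(z_0,z]$, that settles the top $z$. The sequence depends only on the couples that lie inside the top $z$.
\end{lemma}

\begin{proof}
Let $k=z-z_0$, and let $\nu$ be a stable matching of the block $(z_0,z]$. Together with the settled couples it is stable in the top $z$, so everyone in the block prefers his or her $\nu$-partner to all agents below $z$.

Call an agent of the block \emph{ahead} if he or she prefers the current partner to the $\nu$-partner. Call a couple inside the block \emph{wrong} if it is not in $\nu$. Every agent who is ahead belongs to a wrong couple. By the stability of $\nu$, a wrong couple contains at most one such agent. A missing pair of $\nu$ blocks unless one of its members is ahead. We call the marriage of a blocking pair of $\nu$ a \emph{repair}. A repair puts nobody ahead and breaks no pair of $\nu$.

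Make repairs until none is possible. Then
\begin{equation*}
\#\{\text{missing pairs of }\nu\}\leq\#\{\text{agents ahead}\}\leq\#\{\text{wrong couples}\}\leq\#\{\text{missing pairs of }\nu\}.
\end{equation*}
So the block is married within itself, and every wrong couple and every missing pair contains exactly one agent who is ahead. If no pair in the block is blocking, we are done. Otherwise let a blocking pair $(m,w)$ marry. They cannot both leave pairs of $\nu$.

If both leave wrong couples, the number of agents ahead falls. Otherwise, say that $m$ leaves $\nu(m)$, so that he is now ahead. By the stability of $\nu$, the woman $w$ was not ahead. Her former husband $m'$ therefore was, and $\nu(m')$ was not. Consequently $\nu(m')$ is married to a man who is ahead. Repairing $(m',\nu(m'))$ makes that man single, and again the number of agents ahead has fallen.

Now repeat the procedure. There are at most $k$ moves other than repairs, each of which breaks at most one pair of $\nu$. Hence there are at most $2k$ repairs.
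\end{proof}

Taking $z_0=0$ shows that, for closed $z$, the top $z$ is settled if and only if none of its members belongs to a blocking pair. We write $\sigma(z)$ for the time at which it becomes settled.

\begin{proposition}\label{prop:upper}
On $E_n$, we have $\E T\leq n^{C\log\log n}$ from every initial matching.
\end{proposition}

\begin{proof}
Let $z_0<z$ be consecutive closed integers, so that $z-z_0\leq D$. After $\sigma(z_0)$, watch the at most $4D^2$ pairs with both indices in $(z_0,z+D]$. No other clock can change the set of couples inside the top $z$. From any state, the next rings of the watched clocks follow the sequence of Lemma \ref{lem:path} with probability at least $(4D^2)^{-3D}$. An attempt takes expected time at most $3D$. Summing over the blocks gives $\E T\leq3nD(4D^2)^{3D}$.
\end{proof}

\subsection{Cascades}\label{sec:cascade}

The results of this subsection will be applied both to the whole market and to the inside of a trap. Let $B\geq1$, and let $N$ be at most the size of the market. The market is \emph{$(N,B)$-ordered} if every agent of index at most $N$ prefers $j$ to $j'$ whenever $j\leq N$ and $j'\geq j+B$. We allow one \emph{exceptional pair} $(m^*,w^*)$: the requirement is waived for comparisons by $m^*$ that involve $w^*$, and for comparisons by $w^*$ that involve $m^*$.

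\medskip
An \emph{outsider at $y$} is a member of the top $y$ who is single or married below $y$. The two sides have the same number of outsiders at $y$, which we denote by $u_y$, or by $u_y(t)$ at time $t$. A move is \emph{internal at $y$} if both participants leave couples that lie inside the top $y$. We use three facts.
\begin{enumerate}[label=(U\arabic*)]
\item A move changes $u_y$ by at most one, and an internal move increases it. It decreases only when two outsiders marry, which happens at rate at most $u_y^2$.
\item If $u_y(t)\geq2g$, then $u_y\geq g$ throughout $[t,t+1/(40g)]$, except with probability $e^{-g}$. Otherwise $g$ decreases occur from levels at most $2g$. Their exposure is at most $g/10$, so (\ref{eq:count}) applies.
\item For $x\leq y\leq N$, moves internal at $y$ occur at rate at least $(u_x-u_y-B)_+^2$. To see this, start with the outsiders at $x$. Discard the outsiders at $y$, the exceptional agents, and those of index greater than $x+1-B$. Every remaining man blocks with every remaining woman.
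\end{enumerate}

Given a length $a$, call an agent of index $i$ \emph{adrift} if he or she is single or is married to someone of index greater than $i+a$, unless that marriage is the exceptional pair. The next lemma says that agents who are adrift quickly produce many outsiders.

\begin{lemma}\label{lem:cascade}
There is an absolute constant $C_0$ with the following property. In an $(N,B)$-ordered market, let $G,r,L,x$ be integers with
\begin{equation*}
G\geq2B,\qquad 1\leq r\leq G,\qquad L\geq C_0\log^2(2G/r),\qquad X:=x+L^{101}G\leq N,
\end{equation*}
and put $a=L^{100}G$. From any initial matching, the following event has probability at most $L^{-r/50}+e^{-G}$: at least $r$ agents in the top $x$ are each adrift at some time in $[0,1/G]$, and yet $u_y(t)<G$ for all $y\leq X$ and $t\leq2/G$.
\end{lemma}

\begin{proof}
Let $\zeta$ be the first time at which $u_y\geq G$ for some $y\leq X$. At the cost of a factor of two, we may suppose that at least $r_0=\lceil r/2\rceil$ of the agents adrift are men. Put
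\begin{equation*}
a_\ell=L^\ell G,\qquad s_\ell=\sqrt L/a_\ell,\qquad x_q=x+qa,\qquad t_q=1/G+qs_1,\qquad r_q=\min(G,2^qr_0).
\end{equation*}
We proceed in rounds $q=0,1,\ldots$, ending with the first round in which $r_q=G$. There are at most $\sqrt L$ rounds, so $x_{q+1}\leq X$ and $t_{q+1}\leq2/G$ in all of them.

\medskip
\emph{One round.} Suppose that $r_q$ men in the top $x_q$ are adrift at some time in $[0,t_q]$, and call the first $r_q$ of them \emph{climbers}. Consider a climber of index $i$ who is first adrift at time $\tau$. For $1\leq\ell\leq100$, his \emph{zone} $\ell$ consists of the women with indices in $(i+a_{\ell-1},i+a_\ell]$. At a given moment, a woman in zone $\ell$ is \emph{good} if
\begin{itemize}
\item she is not $w^*$, and her index is at most $i+a_\ell-B$;
\item she has a husband with index in $[i+B,i+a]$; and
\item this husband is not among the first $G$ men in the top $x_{q+1}$ to have been single since time $0$.
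\end{itemize}
A good woman would accept the climber. A woman who violates the second condition is married to an outsider at $i+B$, or is herself an outsider at $i+a$. So before $\zeta$, each zone has at most $B+1+3G\leq5G$ women who are not good.

We define three types of \emph{accident} for the climber. The first two are counted only before $\zeta$.
\begin{enumerate}
\item For some $\ell$, during $(\tau,\tau+s_\ell]$ he meets a woman of index at most $i+a_{\ell-1}$ who would accept him. Alternatively, during $(\tau,\tau+s_1]$ he meets $w^*$ or a woman in one of his zones who is not good.
\item During $(\tau,\tau+s_1]$ he is left by a wife, other than $w^*$, who lies in one of his zones.
\item For some $\ell$, he meets nobody in zone $\ell$ during $(\tau,\tau+s_\ell]$.
\end{enumerate}
A woman other than $w^*$ of index at most $i-B$ would accept him only if she is an outsider at $i-B$. Thus at most $4a_{\ell-1}$ women of index at most $i+a_{\ell-1}$ would accept him, and the first type has exposure at most $1000/\sqrt L$. In an accident of the second type, the wife leaves for a man of index less than $i+B$ who prefers her to his own situation. Her index exceeds $i+2B$, so that man is $m^*$ or an outsider at $i+B$. The exposure is therefore at most $2Gs_1=2/\sqrt L$. The third type has probability at most $100e^{-\sqrt L/2}$. It occurs independently for different climbers, since it concerns disjoint sets of clocks after stopping times. By (\ref{eq:count}) and the binomial tail bound, more than half of the climbers have accidents with probability at most
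\begin{equation*}
3(C/\sqrt L)^{r_q/6}\leq L^{-r_q/20}.
\end{equation*}

Suppose that $\zeta>t_{q+1}$, and consider a climber with no accident. Let $\theta_\ell\leq\tau+s_\ell$ be the time of his first meeting in zone $\ell$ after $\tau$. The woman he meets then is good. Between $\tau$ and $\theta_\ell$ he has married nobody of index at most $i+a_\ell$, so he accepts her. The absence of accidents of the first type also gives $\theta_{100}<\cdots<\theta_1$. Between $\theta_{\ell+1}$ and $\theta_\ell$ he is never left, and any woman to whom he trades up is again in zone $\ell+1$. Hence his $99$ moves at $\theta_{99},\ldots,\theta_1$ are internal at $X$.

So, except with probability $L^{-r_q/20}$, either $\zeta\leq t_{q+1}$ or the climbers make at least $49r_q$ internal moves with good women by time $t_{q+1}$. In the latter case, the third condition for being good shows that at least $\min(G,49r_q)\geq r_{q+1}$ different men in the top $x_{q+1}$ have been single by then. This is the hypothesis of the next round.

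\medskip
\emph{Conclusion.} If all rounds succeed and $\zeta>2/G$, then the last round contains $49G$ moves that are internal at $X$. By (U1), $u_X$ must then decrease at least $48G$ times by time $2/G$. These decreases have exposure at most $2G$, so this has probability at most $(e/24)^{48G}\leq e^{-G}/2$. Finally, $2\sum_qL^{-r_q/20}\leq L^{-r/50}$ when $C_0$ is large.
\end{proof}

Conversely, outsiders quickly produce agents who are adrift. Combining the two effects doubles the number of outsiders.

\begin{lemma}\label{lem:double}
There is an absolute integer $K$ with the following property. In an $(N,B)$-ordered market, suppose that $u_x(0)\geq g$ for an integer $g\geq10B$. Then, except with probability $CNe^{-cg}$,
\begin{equation*}
u_y(t)\geq2g\qquad\text{for all }x+Kg\leq y\leq N\text{ and }\frac1{400g}\leq t\leq\frac1{200g}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $G=2000g$ and $r=\lceil g/10^4\rceil$. Since $G/r$ is bounded, Lemma \ref{lem:cascade} applies with an absolute constant $L$. Let $a=L^{100}G$ and $K=4000L^{101}$. We may assume that $x+Kg\leq N$.

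Discard the outsiders at $x$ who are exceptional or have index greater than $x+1-B$. At least $0.9g$ remain on each side. Either $r$ of them are adrift at time $0$, or at least $0.8g$ on each side have partners with indices in $(x,x+a]$. In the second case, as long as fewer than $r$ of these couples have broken up, the others supply at least $(0.7g)^2$ blocking pairs. By (\ref{eq:count}), at least $r$ of the couples break up by time $1/G$, except with probability $Ce^{-cg}$. Each of them leaves a single agent. In both cases, $r$ agents in the top $x+a$ are adrift during $[0,1/G]$.

By Lemma \ref{lem:cascade}, except with probability $Ce^{-cg}$, we have $u_{x'}\geq G$ for some $x'\leq x+Kg$ by time $2/G$. By (U2), $u_{x'}\geq G/2$ for a further time $1/(20G)$. Fix $y\in[x+Kg,N]$. During this period, as long as $u_y<4g$, it increases at rate at least $G^2/5$ by (U3) and decreases at rate at most $16g^2$. Over the whole period these rates give exposures of $20g$ and $g/2500$. So $u_y$ reaches $4g$ before time $1/(400g)$, and by (U2) it then remains at least $2g$ for time $1/(80g)$. Each of these steps fails with probability at most $Ce^{-cg}$. A union bound over $y$ finishes the proof.
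\end{proof}

\begin{proposition}\label{prop:storm}
In an $(N,B)$-ordered market, suppose that $u_x(0)\geq g$ for an integer $g\geq10B$. Let $\Delta\leq N$ be a positive multiple of $1/g$, and put $\bar x=x+400Kg^2\Delta$ and $c_0=1/(2K)$. Then, except with probability $CN^3e^{-cg}$,
\begin{equation*}
u_y(t)\geq c_0(y-\bar x)\qquad\text{for all }y\leq N\text{ and }1/g\leq t\leq\Delta.
\end{equation*}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:double} at time $j/(400g)$ and position $x+jKg$, for $j=0,1,\ldots$ in turn. This gives $u_y\geq g$ for $\bar x\leq y\leq N$ throughout $[1/(400g),\Delta]$.

Now let $g_k=2^kg$, and suppose that $u_y\geq g_k$ for $x_k\leq y\leq N$ throughout $[t_k,\Delta]$. Apply the lemma at position $x_k$, at times spaced $1/(400g_k)$ apart. This gives the same statement for $k+1$, with $x_{k+1}=x_k+Kg_k$ and $t_{k+1}=t_k+1/(400g_k)$. Starting from $x_0=\bar x$, we obtain $t_k\leq1/g$ and $x_{k+1}\leq\bar x+2Kg_k$, which proves the bound for $y\in[x_k,x_{k+1}]$. The lemma is used at most $CN^2$ times in all.
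\end{proof}

Thus a disturbance of size $g$ drifts down the market at speed $O(g^2)$, and below it the number of outsiders grows in proportion to the distance.

\subsection{Traps}\label{sec:trap}

Let $z$ be a trap of length $\rho$, and suppose that the top $z$ is settled. In this subsection we delete the top $z$ and subtract $z$ from all indices, so that $w^*=w_1$ and $m^*=m_\rho$. We say that the trap is \emph{solved} if the matching contains $(m^*,w^*)$ and all couples $(m_i,w_{i+1})$ with $1\leq i<\rho$.

\begin{lemma}\label{lem:solved}
The trap is solved if and only if nobody in the top $\rho$ belongs to a blocking pair. In particular, a solved trap stays solved.
\end{lemma}

\begin{proof}
In a calm list of an agent of index $i$, every $j$ with $|j-i|\leq1$ is preferred to all larger indices. If the trap is solved, then $w^*$ has her first choice and nobody in the top $\rho$ prefers an agent below $\rho$ to his or her partner. Any other woman whom a man in the top $\rho$ prefers to his wife has a husband of smaller index than his, and rejects him. So there is no such blocking pair.

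Conversely, suppose that there is none. If $w^*$ is not married to $m^*$, then she is married to $m_1$, and by induction $m_i$ is married to $w_i$ for all $i<\rho$. But then $m^*$ and $w^*$ block. So $w^*$ is married to $m^*$, and by induction $m_i$ is married to $w_{i+1}$ for all $i<\rho$.
\end{proof}

\begin{proposition}\label{prop:trap}
There is an absolute constant $c_1>0$ with the following property. If some agent in the top $\rho/10$ is single at time $0$, then with probability $1-o(1)$ as $\rho\to\infty$, the trap is not solved by time $H=\rho^{c_1\rho}$. The estimate is uniform over such markets and initial matchings.
\end{proposition}

The idea is that forming the couples $(m_i,w_{i+1})$ sets off cascades. During a cascade, many women whom $m^*$ prefers to $w^*$ become available, so he leaves her. While the two are apart, the couples already formed are exposed to blocking pairs. To solve the trap, the market must therefore form a linear number of couples while escaping these consequences, and each escape costs a power of $\rho$.

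\begin{proof}
Put
\begin{equation*}
B=\lceil\rho^{0.01}\rceil,\qquad G=\lceil\rho^{0.6}\rceil,\qquad L=\lceil\rho^{0.0001}\rceil,\qquad a=L^{100}G,\qquad s=1/G.
\end{equation*}
The market is $(\rho,B)$-ordered with exceptional pair $(m^*,w^*)$. For $\rho/4\leq i\leq\rho/2$, call the pair $(m_i,w_{i+1})$ \emph{target} $i$.

\medskip
\emph{Step 1: Storms.} For a stopping time $t$ and $x\leq0.6\rho$, let $\mathcal S(t,x)$ be the event that
\begin{equation*}
u_y\geq c_0(y-x-\rho^{0.63})\quad\text{for all }y\leq\rho,\text{ throughout }[t+3s,t+4s].
\end{equation*}
Conditionally on the past up to time $t$, the following bounds hold.
\begin{enumerate}[label=(S\arabic*)]
\item For $1\leq r\leq\sqrt\rho$, the probability that $r$ agents in the top $x$ are adrift during $[t,t+s]$ and $\mathcal S(t,x)$ fails is at most $2L^{-r/50}$.
\item Given $k$ targets with indices at least $x+\rho^{0.7}$, the probability that $\mathcal S(t,x)$ holds and all of them are married throughout $[t+3s,t+4s]$ is at most $\exp(-ck\rho^{0.1})$.
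\end{enumerate}
For (S1), apply Lemma \ref{lem:cascade} and then Proposition \ref{prop:storm} with $g=G$ and $\Delta=4s$. For (S2), suppose that target $i$ is married. Every man of index at most $i-B$ who is an outsider at $i+B$ blocks with $w_{i+1}$. On $\mathcal S(t,x)$ there are at least $u_{i+B}-2B\geq c\rho^{0.7}$ such men, and (\ref{eq:count}) applies.

Taking $t=0$, $x=\rho/10$ and $r=1$ shows that, with probability $1-o(1)$, every target is apart at some time.

\medskip
\emph{Step 2: Epochs.} Let $t_1$ be the first time at which someone in the top $0.6\rho$ is adrift, and let $t_{q+1}$ be the first such time that is at least $t_q+s$. \emph{Epoch} $q$ is the interval $[t_q,t_q+s]$, and its \emph{window} is $[t_q+3s,t_q+4s]$. The epoch is \emph{stormy} if $\mathcal S(t_q,0.6\rho)$ holds.

Every marriage of a target takes place in an epoch. Indeed, either the woman was adrift just beforehand, or she leaves a husband in the top $0.6\rho$ single. Moreover, if target $i$ marries during $(t_q,t_q+s]$, then either $w_{i+1}$ is adrift at $t_q$, or the couple to which she belongs at $t_q$ breaks up during the epoch. In both cases someone in the top $i+1+a$ is adrift during the epoch, and different targets give different agents.

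Let $F_q$ be the number of targets that marry during epoch $q$ and then stay together until $t_q+4s$. Define the \emph{luck} of the epoch by
\begin{equation*}
\lambda_q=\begin{cases}0&\text{if it is stormy and }F_q\leq\rho^{0.2},\\ \max(F_q,1)&\text{otherwise,}\end{cases}
\end{equation*}
and set $\lambda_q=0$ if the epoch does not exist. We claim that, conditionally on the past up to $t_q$,
\begin{equation}\label{eq:luck}
\P(\lambda_q\geq l)\leq\rho^{-cl}\qquad\text{for all integers }l\geq1.
\end{equation}

If $l>\sqrt\rho$, the event requires $l-1$ rings of the targets' clocks during $(t_q,t_q+s]$. Their exposure is at most $\rho^{0.4}$, so (\ref{eq:count}) suffices. If $l\leq\sqrt\rho$ and $\max(F_q,1)\geq l$, then at least $\max(F_q-1,1)\geq l/2$ agents in the top $0.6\rho$ are adrift during the epoch. So (S1) covers the case in which the epoch is not stormy.

It remains to bound $\P(F_q\geq l)$ for $\rho^{0.2}\leq l\leq\sqrt\rho$. Put $k=\lfloor(l-1)/3\rfloor$. At least $3k$ of the targets counted by $F_q$ marry after $t_q$. Let $i$ be the $k$th smallest of their indices, and put $x=i+1+a$. Then $k$ agents in the top $x$ are adrift during the epoch. In addition, either $k$ of these targets have indices in $(i,i+2\rho^{0.7}]$, or $k$ of them have larger indices. Sum over $i$, and apply (\ref{eq:count}) in the first case and (S1) and (S2) in the second. This gives
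\begin{equation*}
\P(F_q\geq l)\leq\rho\Big[(2e\rho^{0.1}/k)^k+2L^{-k/50}+\rho^k\exp(-ck\rho^{0.1})\Big]\leq\rho^{-cl},
\end{equation*}
and proves (\ref{eq:luck}).

By (\ref{eq:luck}), the conditional expectation of $\rho^{c\lambda_q/2}$ is at most $2$. Also, $\lambda_q$ is determined by time $t_{q+4}$. Applying Markov's inequality in each residue class modulo $4$ gives, for every $q$,
\begin{equation}\label{eq:total}
\P(\lambda_q+\cdots+\lambda_{q+\rho-1}\geq\rho/20)\leq\rho^{-c\rho}.
\end{equation}

\medskip
\emph{Step 3: Repeated storms break up targets.} Fix $q$ and a set $S$ of $\rho/10$ target indices. Let $\mathcal B(q,S)$ be the event that at least $\rho^{0.75}$ of the epochs $q,\ldots,q+\rho-1$ are stormy, and that the targets in $S$ are married throughout the windows of all of these epochs that exist, stormy or not. We claim that
\begin{equation}\label{eq:break}
\P(\mathcal B(q,S))\leq\rho^{-\rho/2}.
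\end{equation}

We first show that if the targets in $S$ are married while $m^*$ and $w^*$ are apart, then at least $c\rho^{0.99}$ blocking pairs involve men with indices in $S$. Let $i\in S$. Since $m_i$ is married to $w_{i+1}$, we can choose a woman $w_j$ who is an outsider at $i$. Every $m_{i'}$ with $i'\in S$ and $i'\geq j$ prefers her to his wife. So she blocks with $m_i$ unless she prefers her husband to him.

In the latter case, put $d=i-j$. Her husband's index lies in $(i,i+h(d)]$, so $h(d)\geq1$. She then blocks with every $m_{i'}$ such that $i'\in S\cap[j,i-h(d)]$. If this set is empty, then $i$ lies within distance $2h(d)$ after a run of at least $39h(d)$ positive integers outside $S$. A maximal run of length $\ell$ accounts for at most $2\ell/39$ such indices $i$, and the relevant runs lie in $[1,\rho/2]$. Hence the chosen woman blocks with some man of $S$ for at least $\rho/10-\rho/39$ values of $i$. A given woman falls under the latter case for at most $B$ values of $i$. The number of different blocking pairs is therefore at least $c\rho/B$, as required.

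Next, if $m^*$ and $w^*$ are married and $u_\rho\geq c_0\rho/3$, then $m^*$ belongs to at least $c\rho$ blocking pairs. Indeed, he prefers all of $w_2,\ldots,w_{\rho-1}$ to $w^*$, and at least $u_\rho-B-1$ of these women are single or have husbands of index at least $\rho+B$.

Now observe each of the windows from its start until it ends or $u_\rho<c_0\rho/3$. Stop altogether once the total time observed is $\rho^{0.1}$. On $\mathcal B(q,S)$ this total is reached, since the windows of stormy epochs are observed in full. If $m^*$ and $w^*$ are apart for half of the time observed, then clocks with exposure at least $c\rho^{1.09}$ have all failed to ring. This has probability at most $\exp(-c\rho^{1.09})$.

Otherwise, the blocking pairs of $m^*$ during his marriages to $w^*$ have exposure at least $c\rho^{1.1}$. Except with probability $\exp(-c\rho^{1.1})$, we then observe the couple break up more than $2\rho$ times. As there are at most $\rho$ windows, we must observe their own clock ring at least $\rho$ times. This has probability at most $(e\rho^{-0.9})^\rho$, and (\ref{eq:break}) follows.

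\medskip
\emph{Step 4: Conclusion.} Suppose that every target is apart at some time and that the trap is solved by time $H$. Order the targets by the time of their last marriage, and let $S$ consist of the first $\rho/10$. Let epoch $q$ contain the last marriage of the next target, so that $q\leq HG+1$. The targets in $S$ are married at all times from $t_q+s$ on.

Suppose that $\lambda_q+\cdots+\lambda_{q+\rho-1}<\rho/20$. If all $\rho$ of these epochs exist, then at least $0.95\rho$ of them are stormy. If not, then those that exist contain the last marriages of the remaining targets, of which there are at least $0.15\rho$. At least $0.1\rho$ of these marriages fall in epochs of zero luck, so at least $0.1\rho^{0.8}$ of the epochs are stormy. In both cases $\mathcal B(q,S)$ occurs.

By Step 1, (\ref{eq:total}) and (\ref{eq:break}), the trap is therefore solved by time $H$ with probability at most
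\begin{equation*}
o(1)+(HG+1)\big(\rho^{-c\rho}+2^\rho\rho^{-\rho/2}\big).
\end{equation*}
This tends to zero when $c_1$ is small.
\end{proof}

\subsection{Time to Stability}

We return to the whole market, with preferences in $E_n$. A trap could conceivably be solved before the agents above it have settled, in which case Proposition \ref{prop:trap} would not apply. The next lemma deals with this by showing that the last man to settle tends to abandon a woman nearby.

\medskip
Let $z$ be closed. Call a matching \emph{ready} if $u_z=1$ and the marriage of the two outsiders would settle the top $z$. The move at time $\sigma(z)$ is always such a marriage, because a move that breaks a couple inside the top $z$ leaves one of its members single.

\begin{lemma}\label{lem:last}
Let $z_0<z$ be closed, with $z-z_0\leq d$ and $d\geq D$. Suppose that initially the top $z_0$ is settled and the top $z$ is not. Let $Y$ be a set of women below $z$. Suppose that in every ready matching in which the male outsider is not married to a member of $Y$, at least $\kappa$ members of $Y$ would accept him. Then, with probability at least $\kappa/(\kappa+4d)$, the man who marries at time $\sigma(z)$ abandons a woman whom he likes at least as much as some member of $Y$.
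\end{lemma}

\begin{proof}
Let $\mathcal R$ be the set of ready matchings in which the male outsider has such a wife, and let $p$ be the probability in question. The settling move has rate one. So the expected time spent in $\mathcal R$ is $p$, and the expected time spent in the other ready matchings is $1-p$. From the latter, the process enters $\mathcal R$ at rate at least $\kappa$.

It can leave $\mathcal R$ in three ways. The settling move has rate one. A member of a couple inside the top $z$ can block only with one of the two outsiders, which contributes rate at most $2d$. Finally, the male outsider's wife can leave him only for a man with index in $(z,z+D)$. The total rate is at most $4d$. Every entry is followed by an exit, so $\kappa(1-p)\leq4dp$.
\end{proof}

If $Y$ consists of the $\ell>D$ women just below $z$, we may take $\kappa=\ell-D$, because a member of $Y$ who refuses the outsider has a husband with index in $(z,z+D)$. Hence
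\begin{equation}\label{eq:last}
\P\big(\text{a woman with index in }(z,z+\ell+D)\text{ is single at time }\sigma(z)\big)\geq\frac{\ell-D}{\ell-D+4d}.
\end{equation}

Call a matching \emph{disturbed} if some agent in the top $n/2$ belongs to a blocking pair. We can now prove the main result.

\begin{theorem}\label{thm:time}
Fix $\phi_m,\phi_w\in(0,1)$, and let $n$ men and $n$ women have independent Mallows preferences with these coefficients. There are constants $c,C>0$ such that the following hold for all preferences in the event $E_n$, where $\P(E_n)\to1$.
\begin{enumerate}[label=(\alph*)]
\item From every initial matching, $\E T\leq n^{C\log\log n}$.
\item From every disturbed initial matching, $T>n^{c\log\log n}$ with probability $1-o(1)$. In fact, with probability $1-o(1)$, at every time up to $n^{c\log\log n}$ some agent in the top $0.6n$ belongs to a blocking pair.
\end{enumerate}
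The term $o(1)$ is uniform over these preferences and initial matchings.
\end{theorem}

\begin{proof}
Part (a) is Proposition \ref{prop:upper}. For (b), define the \emph{front} as the largest closed $z$ such that the top $z$ is settled. It is initially less than $n/2$. We run a sequence of trials.

Suppose that a trial begins with the front at $z_0\leq0.55n$. Let $z$ be the first trap with $z\geq z_0+6D$, so that $z-z_0\leq2n^{0.02}$. The trial ends at time $\sigma(z)$. It is a \emph{success} if a woman with index in $(z,z+\rho/10]$ is single at that time.

To bound the probability of success, choose a closed $z'\in[z-5D,z-4D]$, and apply (\ref{eq:last}) to $z'$ with $\ell=D+1$. With probability at least $cn^{-0.02}$, a woman in the top $z$ is single at time $\sigma(z')$, so that the top $z$ is not yet settled. In that case, apply Lemma \ref{lem:last} from time $\sigma(z')$ to the pair $z'<z$, with $d=5D$ and $Y=\{w_{z+2}\}$. This woman has a calm list, so she prefers every man in the top $z$ to every man below $z$, and we may take $\kappa=1$. The man who settles last has index in $(z',z]$, and hence radius at most $h(5D)$. A woman whom he likes at least as much as $w_{z+2}$ thus has index at most $z+2+2h(6D)\leq z+\rho/10$. So the trial succeeds with probability at least $cn^{-0.02}/D\geq n^{-0.03}$, whatever happened before it.

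Next, apply (\ref{eq:last}) to $z$ from the start of the trial, with $\ell=\lceil n^{0.1}\rceil$. It shows that the front advances by at most $2n^{0.1}$ during the trial, except with probability $Cn^{-0.08}$. It follows that, with probability $1-o(1)$, one of the first $n^{0.04}$ trials is a success, at a trap $z\leq n/2+3n^{0.14}$.

Consider the first success. Before $\sigma(z)$, some member of the top $z$ belongs to a blocking pair at every moment. By Proposition \ref{prop:trap} and Lemma \ref{lem:solved}, with probability $1-o(1)$ the same is true of the top $z+\rho$ for a further time $\rho^{c_1\rho}$. Since $\rho=\Theta(\log n)$, this time is at least $n^{c\log\log n}$.
\end{proof}

The requirement that both coefficients be positive cannot be dropped. If the women are unanimous, then $m_1$ and his favorite are together for good from their first meeting on, after which the same applies to $m_2$ and his favorite remaining woman, and so forth. This gives $\E T\leq n$, and the same holds if the men are unanimous. Among fixed coefficients in $[0,1)$, convergence from the empty matching therefore takes polynomial time with high probability exactly when $\phi_m\phi_w=0$.

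\subsection{Failure of Assortative Matching}

A trap contains only $O(\log n)$ agents, so one might hope that the rest of the market is sorted long before time $T$. The next result shows that this fails for a superpolynomial length of time.

\begin{theorem}\label{thm:sort}
There is an absolute constant $\delta>0$ with the following property. In the setting of Theorem \ref{thm:time}, take any preferences in $E_n$ and any disturbed initial matching. With probability $1-o(1)$, at every time $t\in[\log^4n,\;n^{c\log\log n}]$:
\begin{enumerate}[label=(\alph*)]
\item at least $\delta n$ men and $\delta n$ women are single, so that there are at least $\delta^2n^2$ blocking pairs;
\item at least $\delta n$ couples $(m_i,w_j)$ have $|i-j|\geq\delta n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $H=n^{c\log\log n}$, with $c$ as in Theorem \ref{thm:time}. The market is $(n,D)$-ordered, with no exceptional pair. Put $G=\lceil\log^3n\rceil$, $L=\lceil\log n\rceil$ and $a=L^{100}G$. Call the market \emph{active} if some agent in the top $0.6n$ belongs to a blocking pair, and \emph{hot} if $u_y\geq G$ for some $y\leq0.61n$.

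While the market is active, agents in the top $0.6n$ take part in moves at rate at least one. Such an agent either is adrift just before the move or abandons a partner in the top $0.6n+a$. Consider any time interval of length $2$, and apply Lemma \ref{lem:cascade} with $r=1$ at the first moment in it at which someone in the top $0.6n+a$ is adrift. Whatever the past, with probability at least $1/4$ the market is inactive or hot at some moment of the interval. So the probability that it is active but never hot during a given interval of length $2G$ is at most $(3/4)^G$.

For each integer $k\in[0,H]$, apply Proposition \ref{prop:storm} at the first hot moment in $[k,k+2G]$, if there is one, with $g=G$ and $\Delta=2G+2$. Here $\bar x\leq2n/3$. So, except with probability $Cn^3e^{-cG}$, we have $u_n\geq c_0n/3$ throughout $[k+2G+1,k+2G+2]$. These failure probabilities sum to $o(1)$ over $k$, and by Theorem \ref{thm:time} the market is active throughout $[0,H]$ with probability $1-o(1)$. Since $u_n$ is the number of single agents on each side, (a) holds throughout $[2G+1,H]$ with the constant $\delta_1=c_0/3$.

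For (b), call a couple \emph{long} if its indices differ by at least $\delta_1n/4$, and let $v$ be the number of long couples. Put $\varepsilon=\delta_1^2/6000$, and divide time into intervals of length $1/(100n)$. While (a) holds, pairs of single agents form long couples at rate at least $\delta_1^2n^2/3$. While $v\leq2\varepsilon n+2$, moves that break a long couple occur at rate at most $5\varepsilon n^2$, and each breaks at most two. By (\ref{eq:count}), except with probability $e^{-cn}$, an interval during which (a) holds contains at least $10\varepsilon n$ moves of the first kind. Likewise, any interval contains at most $\varepsilon n/4$ moves of the second kind. In that case $v$ exceeds $2\varepsilon n$ at some moment of the former interval, and remains at least $\varepsilon n$ until the end of the next one. A union bound over the intervals proves the theorem with $\delta=\varepsilon$.
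\end{proof}

Both theorems apply to a market that has already reached stability and is then perturbed as little as possible.

\begin{corollary}
Take any preferences in $E_n$ and any stable matching, and dissolve one couple that has a member in the top $n/2$. With probability $1-o(1)$, the market takes $n^{\Theta(\log\log n)}$ time to become stable again, and the conclusions of Theorem \ref{thm:sort} hold.
\end{corollary}

\begin{proof}
The two former partners block, so the initial matching is disturbed. Apply Theorems \ref{thm:time} and \ref{thm:sort}, with Markov's inequality for the upper bound.
\end{proof}

By \citet{wang}, with high probability every stable matching of this market marries everyone to a partner within $O(\log n)$ ranks. Under random meetings, the same market keeps a constant fraction of its members single, and another constant fraction mismatched by order $n$ ranks, for longer than any power of $n$.

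\begin{thebibliography}{99}

\bibitem[Ackermann et~al.(2011)]{agmrv}
Ackermann, H., Goldberg, P.~W., Mirrokni, V.~S., R\"oglin, H., and V\"ocking, B. (2011). Uncoordinated two-sided matching markets. \emph{SIAM Journal on Computing}, 40(1):92--106.

\bibitem[Bhatnagar and Peled(2015)]{bp}
Bhatnagar, N. and Peled, R. (2015). Lengths of monotone subsequences in a Mallows permutation. \emph{Probability Theory and Related Fields}, 161:719--780.

\bibitem[Boudreau(2008)]{boudreau}
Boudreau, J.~W. (2008). Preference structure and random paths to stability in matching markets. Working Paper 2008-29, Department of Economics, University of Connecticut.

\bibitem[Gale and Shapley(1962)]{gs}
Gale, D. and Shapley, L.~S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15.

\bibitem[Gimbert et~al.(2019)]{gmm}
Gimbert, H., Mathieu, C., and Mauras, S. (2019). Two-sided matching markets with correlated random preferences. arXiv:1904.03890.

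\bibitem[Griffiths(1969)]{griffiths}
Griffiths, R.~B. (1969). Nonanalytic behavior above the critical point in a random Ising ferromagnet. \emph{Physical Review Letters}, 23(1):17--19.

\bibitem[Hoffman et~al.(2023)]{hlm}
Hoffman, C., Levy, A., and Mossel, E. (2023). Stable matchings with correlated preferences. arXiv:2312.14813.

\bibitem[Hoffman et~al.(2013)]{hmp}
Hoffman, M., Moeller, D., and Paturi, R. (2013). Jealousy graphs: Structure and complexity of decentralized stable matching. In \emph{Web and Internet Economics (WINE 2013)}. Springer.

\bibitem[Holzman and Samet(2014)]{hs}
Holzman, R. and Samet, D. (2014). Matching of like rank and the size of the core in the marriage problem. \emph{Games and Economic Behavior}, 88:277--285.

\bibitem[Knuth(1976)]{knuth}
Knuth, D.~E. (1976). \emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}. Les Presses de l'Universit\'e de Montr\'eal.

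\bibitem[Mallows(1957)]{mallows}
Mallows, C.~L. (1957). Non-null ranking models. I. \emph{Biometrika}, 44:114--130.

\bibitem[Roth and Vande~Vate(1990)]{rvv}
Roth, A.~E. and Vande~Vate, J.~H. (1990). Random paths to stability in two-sided matching. \emph{Econometrica}, 58(6):1475--1480.

\bibitem[Rudov(2024)]{rudov}
Rudov, K. (2024). Fragile stable matchings. arXiv:2403.12183.

\bibitem[Wang(2026)]{wang}
Wang, B. (2026). Random matching markets with correlated preferences. arXiv:2603.24526.

\end{thebibliography}

\end{document}
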